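\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Proximal point algorithm and Euclidean buildings]{Proximal Point Algorithm for Quasi-convex Functions and a Characterization of Euclidean Buildings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask which Hadamard spaces support Moreau's inequality, the estimate that gives a proximal sequence finite length when its sublevel sets contain a common ball. We prove that a locally compact, geodesically complete Hadamard space supports it with some positive constant if and only if the space is a Euclidean building. The constant can then be taken to be the sharp one of Hilbert space. The sharp inequality also holds in countable $\ell^2$-products of Euclidean buildings, where it yields strong convergence results for quasi-convex minimization without compactness.
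\end{abstract}
\maketitle

\section{Introduction}

Quasi-convex functions are well suited to the proximal point algorithm, because each step is the metric projection onto a convex sublevel set. In infinite dimensions the iterates need not converge strongly, even for a convex function \cite{gul}. They do if all the sublevel sets involved contain a ball $B(z,r)$. Indeed, in a Hilbert space one then has
\begin{equation}\label{intro}
2cr\,d(x_n,x_{n+1})\leq d^2(x_n,z)-d^2(x_{n+1},z)
\end{equation}
with $c=1$, so the sequence has finite length. This use of an interior point is found in Br\'ezis \cite{bre} and Moreau \cite{mor} (see also \cite{bau-bor}), and we call \eqref{intro} Moreau's inequality. Goudou and Munier \cite{gou-mun} observed that, for a continuous quasi-convex function, such a ball is available whenever the trajectory is not minimizing.

Ba\v{c}\'ak \cite{bac} studied the algorithm for convex functions in Hadamard spaces. Quantitative strong convergence results in this setting were obtained by Leu\c{s}tean and Sipo\c{s} \cite{leu-sip} under uniform convexity or total boundedness, and by Pischke \cite{pis} under strong quasi-convexity. Lebedeva, Ohta and Zolotov \cite{loz} proved finite length of bounded self-contracted curves under a strengthened doubling condition. Khatibzadeh and Mohebbi \cite{kha-moh} brought the idea of Goudou and Munier to Hadamard spaces. Their Theorem 3.4 and Corollary 3.5 rest on \eqref{intro} with $c=\frac12$. They derive it from a ray issuing from $z$ which is parallel to the step, in the sense of equality in the Cauchy--Schwarz inequality. Such a ray need not exist, even in a tree. Nevertheless \eqref{intro} is true in trees. In which spaces, then, is it true?

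We answer this question for locally compact, geodesically complete Hadamard spaces: \eqref{intro} holds with a constant $c>0$ depending only on the space exactly in Euclidean buildings, and there it holds with $c=1$. Earlier metric characterizations of Euclidean buildings include that of Charney and Lytchak \cite{cha-lyt}, who assume a polyhedral structure, and that of Kleiner (see Balser and Lytchak \cite{bal-lyt}), who assumes an abundance of flats of top dimension. We assume no polyhedral structure, group action or dimension bound. The flats are produced from the inequality, and Kleiner's theorem is applied at the end. The main difficulty is to construct thin convex sets on which to test the inequality, since convex hulls can be unexpectedly large even in smooth manifolds \cite{lyt-pet}.

Section 2 collects the facts on angles, parallel sets and buildings that we need. In Section 3, we first prove the sharp inequality and its consequences for the algorithm. We then prove the converse, which leads to the main result, Theorem \ref{main}.

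\section{Preliminaries and Basic Facts}

Let $(X,d)$ be a Hadamard space, that is, a complete CAT(0) space. Facts quoted without a reference are in \cite[Part II]{bri-hae}. We write $B(z,r)$ for the closed ball of radius $r>0$, and $X$ is called proper if these balls are compact. For Hadamard spaces this is the same as local compactness. Rays and lines have unit speed. The space is geodesically complete if every nondegenerate segment lies in a line. For this it suffices that every such segment can be prolonged a little. An $n$-flat is a subset isometric to $\mathbb R^n$. In a proper space, the rays from a given point form a compact space under locally uniform convergence.

Let $m$ and $m'$ be the midpoints of $[w_0,w_1]$ and $[p_0,p_1]$. Two applications of the strong convexity of $d^2$, followed by the Cauchy--Schwarz inequality of \cite{ber-nik}, give
\begin{equation}\label{mid}
d^2(m,m')\leq\tfrac12d^2(w_0,p_0)+\tfrac12d^2(w_1,p_1)-\tfrac14\big(d(w_0,w_1)-d(p_0,p_1)\big)^2.
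\end{equation}

The Alexandrov angle $\angle_y(x,w)$ satisfies the triangle inequality and, for fixed $y$, is continuous in $x,w\neq y$. Put
$$\langle x,w\rangle_y=d(y,x)\,d(y,w)\cos\angle_y(x,w),$$
with the value $0$ if $x=y$ or $w=y$. The law of cosines and the first variation formula read
\begin{align}
d^2(x,w)&\geq d^2(x,y)+d^2(y,w)-2\langle x,w\rangle_y,\label{cos}\\
2\langle x,w\rangle_y&=\lim_{t\downarrow0}\frac{d^2(y,w)-d^2((1-t)y\oplus tx,w)}{t}.\label{var}
\end{align}
The quotient in \eqref{var} is monotone in $t$. We denote by $\Pi_C$ the metric projection onto a nonempty closed convex set $C$. It is nonexpansive, and for $y\in C$,
\begin{equation}\label{proj}
y=\Pi_Cx\iff\langle x,w\rangle_y\leq0\ \text{ for all }w\in C.
\end{equation}
In particular, this condition depends only on an initial part of $[y,x]$.

Let $\ell$ be a line with ends $\xi_\pm=\ell(\pm\infty)$. Its Busemann functions
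$$b_\pm(w)=\lim_{t\to+\infty}\big(d(w,\ell(\pm t))-t\big)$$
are convex and $1$-Lipschitz. They decrease at unit rate along all rays to $\xi_\pm$, and $b_\pm(\ell(t))=\mp t$. Letting $w$ tend to $\xi_\pm$ along the ray from $y$ in \eqref{cos}, we get
\begin{equation}\label{bus}
b_\pm(x)\geq b_\pm(y)-d(x,y)\cos\angle_y(x,\xi_\pm)\qquad(x\neq y).
\end{equation}
The parallel set $P(\ell)$ is the union of the lines with ends $\xi_\pm$. It is the zero set of the nonnegative convex function
$$\varphi=b_++b_-.$$
It splits isometrically as $\mathbb R\times Y$, where $Y$ is a Hadamard space and the lines parallel to $\ell$ are the sets $\mathbb R\times\{a\}$.

Euclidean buildings are understood in the metric sense of Kleiner and Leeb \cite{kle-lee}. They are Hadamard spaces covered by a compatible system of $n$-flats, called apartments, and they need not be thick, discrete or locally compact. Examples are $\mathbb R^n$, complete and geodesically complete $\mathbb R$-trees, the Bruhat--Tits buildings of $p$-adic groups, and finite products of these. We use only the following two facts.

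\begin{proposition}\label{build}
{\rm(i)} Given a point $z$ and a nondegenerate segment $[y,x]$ in a Euclidean building, some apartment contains $z$ and a nondegenerate initial part of $[y,x]$.

{\rm(ii)} A proper, geodesically complete Hadamard space of topological dimension $n<\infty$, in which every line lies in an $n$-flat, is a Euclidean building.
\end{proposition}

Part (i) holds because any two germs of Weyl chambers lie in a common apartment \cite{par}. Part (ii) is Kleiner's theorem, proved in \cite{bal-lyt}. The geometric dimension used there equals the topological dimension for proper spaces \cite{kle}.

The $\ell^2$-product of finitely or countably many pointed Hadamard spaces $(X_i,o^i)$ consists of the sequences $x=(x^i)$ with $\sum d^2(x^i,o^i)<\infty$, with $d^2(x,y)=\sum d^2(x^i,y^i)$. It is a Hadamard space whose geodesics are formed coordinatewise.

\begin{definition}
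Let $f:X\to\,]-\infty,+\infty]$ be proper, lower semicontinuous (lsc) and quasi-convex, the last meaning that its sublevel sets are convex. A proximal point of $x$ with parameter $\lambda>0$ is a minimizer of $f+\frac1{2\lambda}d^2(x,\cdot)$. A point $x$ with $f(x)<+\infty$ is critical if
$$\limsup_{w\to x}\frac{\max\{f(x)-f(w),0\}}{d(x,w)}=0.$$
\end{definition}

For convex $f$ the proximal point exists, is unique, and is denoted by $J_\lambda x$. The same is true for the weakly convex functions of \cite{kha-moh} when $\lambda$ is small. Directly from the definition, every proximal point $y$ of $x$ satisfies (cf.\ \cite[Lemma 3.3]{kha-moh})
\begin{equation}\label{level}
y=\Pi_{\{f\leq f(y)\}}x.
\end{equation}

\begin{definition}
Let $c>0$. The space $X$ has property $(M_c)$ if
$$2cr\,d(x,\Pi_Cx)\leq d^2(x,z)-d^2(\Pi_Cx,z)$$
for every $x\in X$, every closed convex set $C$ and every ball $B(z,r)\subset C$.
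\end{definition}

If $X$ is not a point, then $(M_c)$ forces $c\leq1$, as one sees by taking $C=B(z,r)$ and letting $d(x,z)\downarrow r$.

\section{Proximal Point Algorithm and Moreau's Inequality}

We begin with the positive result, in which no compactness is assumed. A ray parallel to the whole step is not needed: it is enough to move parallel to its germ.

\begin{theorem}\label{sharp}
Let $X$ be a Euclidean building or an $\ell^2$-product of Euclidean buildings. If $C\supset B(z,r)$ is closed and convex and $y=\Pi_Cx$, then
\begin{equation}\label{moreau}
d^2(x,y)+2r\,d(x,y)\leq d^2(x,z)-d^2(y,z).
\end{equation}
In particular, $X$ has property $(M_1)$.
\end{theorem}

\begin{proof}
Assume $x\neq y$. For each $i$ with $x^i\neq y^i$, choose an apartment containing $z^i$ and an initial part of $[y^i,x^i]$. Let $e^i$ be the unit direction of this part, and define in the apartment
$$w^i=z^i+r\,\frac{d(x^i,y^i)}{d(x,y)}\,e^i.$$
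For the other indices put $w^i=z^i$. Then $d(w,z)=r$, so $w\in C$. Computing in the apartment, we get
$$\langle x^i,w^i\rangle_{y^i}=\langle x^i,z^i\rangle_{y^i}+r\,\frac{d^2(x^i,y^i)}{d(x,y)}.$$
By \eqref{var} and monotone convergence, $\langle\cdot,\cdot\rangle_y$ is the sum of the corresponding quantities in the factors. Hence \eqref{proj} gives $0\geq\langle x,w\rangle_y=\langle x,z\rangle_y+r\,d(x,y)$. Now apply \eqref{cos} to $x,y,z$.
\end{proof}

The argument of \cite{gou-mun,kha-moh} can therefore be completed in these spaces, with a bound that does not depend on the number of factors, their ranks or their branching.

\begin{corollary}\label{conv}
Let $X$ be as in Theorem \ref{sharp}, and let $f$ be proper, lsc and quasi-convex. Let $x_{n+1}$ be a proximal point of $x_n$ with parameter $\lambda_n\geq\bar\lambda>0$. Suppose that $f\leq\inf_nf(x_n)$ on a ball $B(z,r)$. Then
$$\sum_{n=0}^\infty d(x_n,x_{n+1})\leq\frac{d^2(x_0,z)}{2r},$$
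and $\{x_n\}$ converges strongly to a critical point. Such a ball exists if ${\rm Argmin}f$ has an interior point, or if $f$ is continuous at a point $z$ with $f(z)<\inf_nf(x_n)$.
\end{corollary}

\begin{proof}
By \eqref{level}, inequality \eqref{moreau} applies to each step. Summation gives the bound, so $x_n\to\bar x$ for some $\bar x$. For every $w$ we have $f(x_{n+1})\leq f(w)+d^2(x_n,w)/(2\bar\lambda)$. Thus $f(\bar x)\leq f(w)+d^2(\bar x,w)/(2\bar\lambda)$, and $\bar x$ is critical. The last assertion is clear.
\end{proof}

\begin{remark}
Some hypothesis on $X$ is necessary. G\"uler \cite{gul} found a proper lsc convex function on $\ell^2$ which has a minimizer $p$ and a proximal sequence that does not converge strongly. Glue a half-line to $\ell^2$ at $p$, and extend the function by its minimum value. The new space is a geodesically complete Hadamard space. The extension is lsc and convex, and its set of minimizers has interior points. The proximal sequence is unchanged.
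\end{remark}

We turn to the converse. The first lemma says that a tube around a line can be pinched in the middle, almost down to the parallel set, without losing convexity. It is convenient to carry the parameter of the line as an extra coordinate.

\begin{lemma}\label{neck}
Let $\ell$ be a line in a proper Hadamard space $X$, and let
$$K=\{(w,t)\in X\times\mathbb R:\ d(w,\ell(t))\leq2\}.$$
For each $\varepsilon>0$ there are a closed convex set $N\subset K$ and $T_0>0$ such that

{\rm(i)} $N$ contains every $(w,t)\in K$ with $|t|\geq T_0$;

{\rm(ii)} $(w,0)\in N$ implies $d(w,P(\ell))\leq\varepsilon$.
\end{lemma}

\begin{proof}
By compactness there is $\eta\in(0,1)$ such that $d(w,P(\ell))\leq\varepsilon$ whenever $w\in B(\ell(0),2)$ and $\varphi(w)\leq2\eta$. Define $\mu\in(0,\frac18)$ by $1-8\mu=\cos(\eta/4)$. On the convex set $K$ consider
$$u=b_+(w)+t+2,\qquad v=b_-(w)-t+2,\qquad g=d^2(w,\ell(t))+u^2+v^2.$$
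The functions $u$ and $v$ are convex with values in $[0,4]$. Also $0\leq g\leq36$ and $0\leq\varphi\leq4$ on $K$. Put
$$N=\Big\{(w,t)\in K:\ \varphi(w)+\frac{\eta}{36}\big(g(w,t)-\mu^2t^2\big)\leq2\eta\Big\}.$$
This set is closed, and satisfies (ii) and, for large $T_0$, (i). It remains to show that it contains the midpoint $(m,\bar t)$ of any two of its points $(w_0,t_0)$, $(w_1,t_1)$. This is clear if $\varphi(m)\leq\eta$, so assume $\varphi(m)>\eta$.

Let $h=t_1-t_0\geq0$ and $L=d(w_0,w_1)$. Denoting values at the two points by subscripts, put
$$e=\max\{|L-h|,\ |u_1-u_0|,\ |v_1-v_0|\}.$$
We have $u(m,\bar t)^2\leq\frac12(u_0^2+u_1^2)-\frac14(u_1-u_0)^2$, and similarly for $v$. Together with \eqref{mid}, this gives
\begin{equation}\label{defect}
g(m,\bar t)\leq\tfrac12(g_0+g_1)-\tfrac14e^2.
\end{equation}

We claim that $e\geq\mu h$. Otherwise $L>h/2>0$ and $e<2\mu L$. By the definition of $e$, both $b_+(w_1)-b_+(w_0)$ and $b_-(w_0)-b_-(w_1)$ are at most $-L+2e$. Since $b_\pm$ are $1$-Lipschitz,
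$$b_+(w_1)-b_+(m)\leq-\tfrac L2+2e,\qquad b_-(w_0)-b_-(m)\leq-\tfrac L2+2e.$$
By \eqref{bus}, the angles $\angle_m(w_1,\xi_+)$ and $\angle_m(w_0,\xi_-)$ have cosine at least $1-4e/L>1-8\mu$, so they are less than $\eta/4$. As $\angle_m(w_0,w_1)=\pi$, we obtain $\angle_m(\xi_+,\xi_-)\geq\pi-\eta/2$. The point $o=\ell(\bar t)$ differs from $m$, and the triangle inequality for angles yields
$$\cos\angle_m(o,\xi_+)+\cos\angle_m(o,\xi_-)\leq\eta/2.$$
Since $d(m,o)\leq2$, \eqref{bus} now gives $0=\varphi(o)\geq\varphi(m)-\eta>0$. This contradiction proves the claim.

We have $\bar t^{\,2}=\frac12(t_0^2+t_1^2)-\frac14h^2$. By \eqref{defect} and the claim, the value of $g-\mu^2t^2$ at the midpoint is therefore at most the mean of its values at the two points. The same holds for $\varphi$. Hence $(m,\bar t)\in N$.
\end{proof}

\begin{definition}
A Hadamard space has property (S) if it is proper and geodesically complete and, for every line $\ell$, there are arbitrarily large $t$ such that $\ell(t)$ is an interior point of $P(\ell)$. In particular, a one-point space has property (S).
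\end{definition}

\begin{proposition}\label{interior}
A proper, geodesically complete Hadamard space with property $(M_c)$ for some $c\in(0,1]$ has property {\rm(S)}.
\end{proposition}

\begin{proof}
Fix a line $\ell$ and write $P=P(\ell)$. Apply Lemma \ref{neck} with $\varepsilon=c/32$. Take any $T\geq\max\{T_0,2\}$, and put $q=\ell(T)$ and $\delta=c/(8T)$.

\emph{Step 1. If $y=\Pi_Px$ belongs to $B(q,1)$, then}
\begin{equation}\label{linear}
\varphi(x)\geq\delta\,d(x,y).
\end{equation}
We may assume $x\neq y$. Let $z$ be the point at distance $2T$ from $y$ on the ray to $\xi_-$. This ray is part of a line parallel to $\ell$, so $d(z,\ell(-T))=d(y,q)\leq1$. Let $A$ be the set of $(w,t)\in N$ with $|t|\leq T$ such that
\begin{align}
T-t&\leq2\big(b_-(y)-b_-(w)\big),\label{A1}\\
d(w,P)&\leq\varepsilon(T-t)/T\quad\text{if }t\geq0.\label{A2}
\end{align}
At $t=0$, condition \eqref{A2} holds automatically by Lemma \ref{neck}(ii). Hence $A$ is closed, and so compact.

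The set $A$ is also convex. Indeed, \eqref{A1} is a convex condition. On a segment with endpoints in $A$, the part where $t\geq0$ is empty or a subsegment. Each endpoint of this subsegment is an original endpoint or has $t=0$, so it satisfies \eqref{A2}. By convexity of $d(\cdot,P)$, the whole subsegment does.

Thus the image $C$ of $A$ in $X$ is compact and convex. By Lemma \ref{neck}(i), we have $(y,T)\in A$. Also $B(z,1)\times\{-T\}\subset A$, because $b_-(y)-b_-(w)\geq2T-1\geq T$ for $w\in B(z,1)$. Hence $y\in C$ and $B(z,1)\subset C$. If $(w,t)\in A$ and $d(w,y)\leq1$, then \eqref{A1} gives $T-t\leq2d(w,y)\leq T$, so \eqref{A2} applies. Therefore
\begin{equation}\label{thin}
d(w,P)\leq\kappa\,d(w,y)\quad\text{for }w\in C\cap B(y,1),\qquad\text{where }\kappa=2\varepsilon/T.
\end{equation}

For small $s\in(0,1]$, let $x_s\in[y,x]$ be at distance $s$ from $y$. Put $y_s=\Pi_Cx_s$ and $D=d(y,y_s)$. By \eqref{cos} and \eqref{proj}, we have $D^2+d^2(x_s,y_s)\leq s^2$. Since $d(x_s,P)=s$, \eqref{thin} gives
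$$d(x_s,y_s)\geq s-\kappa D\geq s/2.$$
Consequently $D^2\leq s^2-(s-\kappa D)^2\leq2\kappa sD$, so $D\leq2\kappa s$. Property $(M_c)$ now yields
$$d^2(x_s,z)\geq d^2(y_s,z)+cs\geq4T^2-4TD+cs\geq d^2(y,z)+cs/2.$$
By \eqref{var}, this implies $\cos\angle_y(x,\xi_-)=\cos\angle_y(x,z)\leq-\delta$. The ray from $y$ to $\xi_+$ lies in $P$, so $\cos\angle_y(x,\xi_+)\leq0$. Adding the two inequalities \eqref{bus} proves \eqref{linear}.

\emph{Step 2. For all small $s>0$, the point $\ell(T+s)$ is interior to $P$.}
We use the fact that $X$ is almost a cone near $q$, as in the theory of strainers of Lytchak and Nagano \cite{lyt-nag}. If $\sigma$ is a ray from $q$ making the angle $\beta$ with the ray to $\xi_+$, and $a\in[\frac12,\frac32]$, then
\begin{equation}\label{dini}
\frac{d(\sigma(as),\ell(T+2s))}{s}\longrightarrow\sqrt{(2-a)^2+4a(1-\cos\beta)}\qquad(s\downarrow0).
\end{equation}
The convergence is monotone, and both sides are continuous in $(\sigma,a)$, which ranges over a compact space. By Dini's theorem the convergence is uniform.

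Put $\theta=\delta/16$. Suppose that $\ell(T+s)$ is not interior to $P$ for a sequence of values $s\downarrow0$. For each of them choose $x'\notin P$ within $\theta s$ of $\ell(T+s)$, and let $y=\Pi_Px'$. Prolong $[y,x']$ to a point $x$ with $d(x,y)=\theta s$. Then $\Pi_Px=y$ by \eqref{proj}, and $d(x,\ell(T+s))\leq2\theta s$. For small $s$, Step 1 gives
$$\varphi(x)\geq\delta\theta s=16\theta^2s.$$
On the other hand, $x=\sigma(as)$ for some ray $\sigma$ from $q$ and some $a\in[\frac12,\frac32]$. By \eqref{cos}, we have $2a(1-\cos\beta)\leq4\theta^2$. The limit in \eqref{dini} is therefore at most $2-a+8\theta^2$. Since $b_\pm$ are $1$-Lipschitz,
$$\varphi(x)\leq d(x,q)+d(x,\ell(T+2s))-2s\leq8\theta^2s+o(s).$$
This contradiction proves Step 2. As $T$ can be arbitrarily large, (S) follows.
\end{proof}

We call a flat \emph{solid} if it has an interior point in the ambient space.

\begin{proposition}\label{flats}
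If $X$ has property {\rm(S)}, then $X$ has finite topological dimension $n$, and every line lies in a solid $n$-flat.
\end{proposition}

\begin{proof}
Assume that $X$ is not a point.

\emph{Step 1. If $P(\ell)=\mathbb R\times Y$, then $Y$ has property {\rm(S)}, and $\mathbb R\times F$ is solid in $X$ for every solid flat $F$ of $Y$.}
Each line $\mathbb R\times\{a\}$ has parallel set $P(\ell)$. Hence it contains a point $(t_a,a)$ which is interior to $P(\ell)$. Taking $a$ interior to $F$ proves the second assertion.

Let $[a',a]$ be a nondegenerate segment in $Y$. Prolong $\{t_a\}\times[a',a]$ beyond $(t_a,a)$ in $X$. A short prolongation stays in $\mathbb R\times Y$, where its first coordinate is affine and hence constant. So $Y$ is geodesically complete. It is clearly proper.

Finally, let $\sigma$ be a line in the closed convex set $\{0\}\times Y$. Every line of $X$ which is parallel to $\sigma$ and meets this set lies in it. Thus the parallel set of $\sigma$ in $\{0\}\times Y$ is $P(\sigma)\cap(\{0\}\times Y)$, and (S) passes to $Y$.

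\emph{Step 2. Every line through a point $o$ lies in a solid flat, and every ball $B(o,R)$ is covered by finitely many solid flats through $o$.}
Since $B(o,1)$ is compact, the flats through $o$ have a largest dimension $k(X,o)$. We use induction on this number, over all pointed spaces with property (S). If it is zero, the space is a point and the assertion is trivial.

Let $\ell$ be a line through $o$, and write $P(\ell)=\mathbb R\times Y$ and $o=(0,a)$. Then $k(Y,a)<k(X,o)$. By Step 1 and the induction hypothesis, $P(\ell)\cap B(o,R)$ is covered by finitely many solid flats containing $\ell$. It remains to cover $B(o,R)$ by finitely many such parallel sets.

Extend each ray $\rho$ from $o$ to a line $\ell_\rho$, and choose $t\geq R$ with $\rho(t)$ interior to $P(\ell_\rho)$. For all rays $\rho'$ from $o$ near $\rho$ we have $\rho'(t)\in P(\ell_\rho)$, and hence $\rho'([0,R])\subset P(\ell_\rho)$. The space of these rays is compact, and every point lies on one of them. This gives the required finite cover.

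\emph{Step 3. All solid flats have the same dimension.}
Let $E$ and $E'$ be solid flats, with distinct interior points $p$ and $p'$, and let $k=\dim E$. A final part of $[p',p]$ lies in $E$. Hence there is a line $\ell$ through $p'$ and $p$ which stays in $E$ after $p$. By (S), the set $P(\ell)$ contains a Euclidean $k$-ball centered on $\ell$. Translating it along the first factor of $P(\ell)=\mathbb R\times Y$, we get a Euclidean $k$-ball centered at $p'$. A smaller concentric ball lies in $E'$. Thus $\dim E\leq\dim E'$, and equality follows by symmetry.

Let $n$ be this common dimension. By Step 2, $X$ is a countable union of $n$-flats. The sum theorem for closed sets in dimension theory gives $\dim X=n$.
\end{proof}

\begin{theorem}\label{main}
For a proper, geodesically complete Hadamard space $X$, the following are equivalent.

{\rm(i)} There is $c>0$ such that
$$2cr\,d(x,J_\lambda x)\leq d^2(x,z)-d^2(J_\lambda x,z)$$
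for every Lipschitz convex function $f$, every ball $B(z,r)\subset{\rm Argmin}f$, and all $x\in X$ and $\lambda>0$.

{\rm(ii)} The sharp inequality \eqref{moreau} holds whenever $y$ is a proximal point of $x$ for a proper, lsc, quasi-convex function $f$ with $f\leq f(y)$ on $B(z,r)$.

{\rm(iii)} $X$ has property $(M_c)$ for some $c>0$.

{\rm(iv)} $X$ is a Euclidean building.
\end{theorem}

\begin{proof}
Theorem \ref{sharp} and \eqref{level} show that (iv) implies (ii), and clearly (ii) implies (i). If $C$ is nonempty, closed and convex, $f=d(\cdot,C)$ and $\lambda\geq d(x,C)$, then $J_\lambda x=\Pi_Cx$. Hence (i) implies (iii). Finally, (iii) implies (iv) by Propositions \ref{interior}, \ref{flats} and \ref{build}(ii).
\end{proof}

Thus, in this class of spaces, Moreau's inequality holds either with $c=1$ or with no positive constant. In particular, the estimate used in \cite{kha-moh} fails in every non-flat Hadamard manifold.

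In Hilbert space, \eqref{intro} needs only that the step does not increase the distance to any point of the ball. The last result shows that this stronger statement excludes every building other than $\mathbb R^n$.

\begin{corollary}
Let $X$ be a proper, geodesically complete Hadamard space and let $c>0$. Suppose that $2cr\,d(x,y)\leq d^2(x,z)-d^2(y,z)$ whenever $d(y,w)\leq d(x,w)$ for all $w\in B(z,r)$. Then $X$ is isometric to a Euclidean space.
\end{corollary}

\begin{proof}
The hypothesis implies $(M_c)$, so Propositions \ref{interior} and \ref{flats} apply. Choose a solid $n$-flat $E$ and a ball $B(z,r)\subset E$. Suppose that there is $x\notin E$, and take an $n$-flat $E'$ through $x$ and $z$. The set $E'\cap B(z,r)$ is a Euclidean $n$-ball of radius $r$, so it is all of $B(z,r)$. Hence there is an isometry $E'\to E$ fixing $B(z,r)$ pointwise. It sends $x$ to a point $y\neq x$ with the same distances as $x$ to all points of $B(z,r)$. This contradicts the hypothesis.
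\end{proof}

\begin{remark}
Neither assumption on $X$ can be dropped from Theorem \ref{main}, since $\ell^2$ and $[0,1]$ have property $(M_1)$ and are not Euclidean buildings. We do not classify the spaces with property $(M_c)$ without these assumptions.

It also matters that $c$ is independent of the scale. In a Hadamard manifold of curvature at least $-1$, the map $\exp_y$ is $(\sinh R)/R$-Lipschitz on the ball of radius $R=d(y,z)+r$. Let $c=R/\sinh R$, and let $e$ be the unit direction of $[y,x]$. The proof of Theorem \ref{sharp}, with $w=\exp_y(\exp_y^{-1}z+cre)$, then gives Moreau's inequality with this $c$. Since $d(x_n,z)$ is nonincreasing, the sequences of Corollary \ref{conv} still have finite length in such a manifold.
\end{remark}

\end{document}
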